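# *WHEN COMPETITION PAYS FOR A PIGOVIAN AD CHARGE: A DICHOTOMY AND THRESHOLDS FOR ADVERTISER PROFIT*

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform can charge advertisers for the nuisance that their ads cause. Stourm and Bax showed that the charge raises expected advertiser profit in a large single-slot auction, provided that adjusted bids have a lower density than bids at every high quantile. We determine when this hypothesis can be dropped.

Suppose that advertisers are i.i.d., nuisance rises with value at a rate bounded below one, nuisance is uniformly diffuse given value, and adjusted bids are sometimes positive. If values are bounded and satisfy a doubling condition at the top, then enough advertisers per slot make the charge multiply their expected profit by any prescribed factor. For every other value distribution with finite mean, there are such marketplaces, with an arbitrarily weak link between value and nuisance, in which the charge lowers profit at arbitrarily high numbers of advertisers per slot. A single slot exhibits this failure when values are unbounded or have a monotone density near the top.

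We also weaken the original hypothesis and bound the number of advertisers required. For power-law tails at a common cap, the bound allows non-identical advertisers. For log-concave values and a bounded conditional density of nuisance, we identify the exact worst-case marketplace.

## 1. INTRODUCTION

An irritating ad can pay well today and cost a platform part of its audience tomorrow. Abrams and Schwarz (2008) proposed deducting this cost from each bid before ranking the ads, and adding it to the winner's price. Stourm and Bax (2017) call the result the Pigovian second-price auction (PSP). A platform that considers replacing the ordinary second-price auction (SP) with PSP needs to know whether its advertisers will be worse off, since they can take their budgets elsewhere.

The main theorem of Stourm and Bax gives a sufficient condition. If the density of adjusted bids lies below the density of bids at all high quantiles, and those adjusted bids are nonnegative, then PSP raises expected advertiser profit once enough advertisers compete. The theorem gives no bound on how many are needed. Its hypothesis is also hardest to meet when valuable ads tend to be annoying, because the charge then compresses the bids. Stourm and Bax examine this *effectiveness-nuisance tradeoff* in a linear model with uniform or normal variables.

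Related comparisons come from the theory of stochastic orders. Ganuza and Penalva (2010) rank bidder rents by the dispersive order. Li (2005) and Kochar, Li, and Xu (2007) use the weaker excess wealth order. The closest work is by Schweizer and Szech (2017), whose weighted dispersion criteria are sufficient in large auctions and give a complete classification for finite signal spaces. Gabaix et al. (2016) obtain asymptotic rates for markups from extreme value theory. These criteria start from the two distributions being compared, and leave open which value distributions guarantee a favorable comparison. Parker et al. (2026) study audit penalties for harmful ads, with social welfare as the objective.

This paper strengthens the theorem of Stourm and Bax in three ways.

First, Theorem 1 replaces the density comparison by an integrated one, allows any number of slots, and gives an explicit threshold. Unless the two right tails are translates, the condition is necessary and sufficient for PSP to benefit advertisers in all auctions with enough advertisers per slot. For one slot, a still weaker condition suffices. It covers pairs that no criterion of Schweizer and Szech for the top spacing covers.

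Second, Theorem 2, our main result, removes the comparison hypothesis altogether. In a nonlinear tradeoff model, it characterizes the value distributions for which competition always makes PSP better for advertisers: they are the bounded distributions with a doubling top. For these, the ratio of PSP profit to SP profit tends to infinity. For all others, an arbitrarily weak tradeoff can defeat PSP.

Third, Theorems 3 and 4 quantify the competition required. Theorem 3 treats independent, non-identical advertisers with power-law tails at a common cap. Theorem 4 shows that for log-concave distributions the linear model is the exact worst case, in auctions of every size.

Section 2 defines the auctions. Sections 3 and 4 present the first two theorems. Section 5 counts the advertisers required and gives two examples. Section 6 turns to the platform and its viewers, and Section 7 concludes. The theorems are proved in the appendices.

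## 2. AUCTION MECHANISMS

There are $n$ advertisers and $k<n$ identical slots, and each advertiser wants one slot. Stourm and Bax study $k=1$. Advertiser $i$ has value $v_i$, nuisance cost $z_i$, and adjusted bid $a_i=v_i-z_i$. Write $x^+=\max(x,0)$, and let $v_{(j)}$ and $a_{(j)}$ be the $j$th highest value and adjusted bid. Both auctions in Table 1 are truthful. Ties are broken at random.

**Table 1: Outcomes**

| Outcome | SP | PSP |
|---|---|---|
| Winners | up to $k$ highest positive $v_i$ | up to $k$ highest positive $a_i$ |
| Price for winner $i$ | $v_{(k+1)}^+$ | $a_{(k+1)}^++z_i$ |
| Total advertiser profit | $\sum_{j\le k}(v_{(j)}^+-v_{(k+1)}^+)$ | $\sum_{j\le k}(a_{(j)}^+-a_{(k+1)}^+)$ |
| Its expectation | $\Pi^{SP}_{n,k}$ | $\Pi^{PSP}_{n,k}$ |

Except in Theorem 3, the pairs $(v_i,z_i)$ are i.i.d. Let $F$ and $G$ be the cdfs of $v$ and $a$, with $\bar F=1-F$ and $\bar G=1-G$. Throughout, we assume $0<E\{v^+\}<\infty$ and $E\{a^+\}<\infty$, so expected profits are finite.

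If $N_x$ counts the adjusted bids above $x$, then total PSP profit is $\int_0^\infty N_x\mathbf 1\{N_x\le k\}\,dx$. For independent advertisers, therefore,

$$\Pi^{PSP}_{n,k}=\int_0^\infty\sum_i\Pr\{a_i>x\}\Pr\{\text{fewer than $k$ other adjusted bids exceed }x\}\,dx. \tag{1}$$

The same formula holds for SP with values in place of adjusted bids.

## 3. A CRITERION FOR ADVERTISER PROFITS

Consider an advertiser facing a price that only the top fraction $q$ of values can beat. Its expected profit is the *excess wealth*

$$W_F(q)=\int_0^\infty \bar F(x)\mathbf 1\{\bar F(x)\le q\}\,dx=\int_{1-q}^1\left[F^{-1}(u)^+-F^{-1}(1-q)^+\right]du. \tag{2}$$

This function is bounded, nondecreasing, and right-continuous, with $W_F(0)=0$. Let $D=W_G-W_F$.

In an auction, the fraction is set by the $k$th best rival. Let $B\sim\mathrm{Beta}(k,n-k)$ be the $k$th smallest of $n-1$ independent uniform variables. The second probability in (1) equals $\Pr\{B\ge\bar G(x)\}$. Exchanging integrals gives the standard representation

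$$\Pi^{PSP}_{n,k}-\Pi^{SP}_{n,k}=nE\{D(B)\}. \tag{3}$$

Since $B$ has mean $k/n$, crowded auctions depend mainly on $D$ near zero. Appendix A proves the following.

**Theorem 1.** *Let advertisers be i.i.d. No densities are assumed.*

*(a) Suppose that $D$ is nonnegative and not identically zero on some interval $(0,b)$, with $b<1$. Choose $0<q_1<q_2<b$ with $I_+=\int_{q_1}^{q_2}D>0$, and let $I_-=\int_0^1(-D)^+$. Then $\Pi^{PSP}_{n,k}>\Pi^{SP}_{n,k}$ whenever*

$$n>2+\frac{k-1}{q_1}+\frac{\log\max(1,I_-/I_+)}{b-q_2}. \tag{4}$$

*(b) Conversely, let $R>1$ and $K$ be constants. If $\Pi^{PSP}_{n,k}\ge\Pi^{SP}_{n,k}$ for all $k$ and all $n\ge Rk+K$, then $D\ge0$ on $(0,1/R)$.*

*(c) Let $D_0=D$ and $D_{j+1}(q)=\int_0^qD_j$. If some $D_j$ is nonnegative and not identically zero on an interval $(0,b)$, then $\Pi^{PSP}_{n,1}>\Pi^{SP}_{n,1}$ for all large $n$.*

The function $D$ vanishes near zero only when the right tails of $a^+$ and $v^+$ are translates. Outside that case, (a) and (b) show that PSP benefits advertisers in all auctions with enough advertisers per slot if and only if $D\ge0$ near zero.

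The hypothesis of Stourm and Bax makes $G^{-1}$ nonnegative and $G^{-1}-F^{-1}$ strictly increasing near one. By (2), it implies $D>0$ near zero. So (a) contains their theorem whenever expected profits are finite.

For one slot, the qualitative conclusion of (a) is also within reach of Schweizer and Szech (2017). In our notation, their criterion for the top spacing asks that, for some $m\geq 0$,

$$E_m(q)=\int_{(0,q]}(1-t)^m\,dD(t)\ge0\quad\text{for all }q.$$

This implies $D_1(q)=\int_{(0,q]}(q-t)(1-t)^{-m}\,dE_m(t)\ge0$ for small $q$. Indeed, the integrand then decreases to zero on $[0,q]$, and we can integrate by parts. Thus (c), which borrows the device of higher-order stochastic dominance, applies whenever their criterion does and the tails are not translates.

The inclusion is strict. Let $F$ be uniform on $[0,1]$, and let

$$D(q)=q^2\left[1+2\sin(10\log q)\right]/100.$$

This $D$ is realized by taking $G^{-1}(0)=0$ and $(G^{-1})'(1-q)=1+D'(q)/q>0$. Here $100D_1(q)\ge q^3(1/3-2/\sqrt{109})>0$, so (c) applies. But every $E_m(q)=D(q)+O(q^3)$ takes negative values. The example also shows that (b) would fail if only one slot were considered.

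## 4. A DICHOTOMY FOR THE EFFECTIVENESS-NUISANCE TRADEOFF

A platform sees bids every day, but it may know little about the tail of adjusted bids. We now ask what the distribution of values alone can guarantee.

Let $z=\zeta(v,y)$, where the shock $y$ is independent of $v$. The measurable function $\zeta$ is defined for $v$ in the smallest closed interval that carries $F$. Call the marketplace *admissible* if it meets three conditions.

- **(A1) Bounded tradeoff.** For some $\alpha>0$, $\zeta(v',y)-\zeta(v,y)\le(1-\alpha)(v'-v)$ whenever $v'\ge v$.
- **(A2) Diffuse nuisance.** The function $\kappa(s)=\sup_{v,x}\Pr\{x\le\zeta(v,y)\le x+s\}$ tends to zero as $s\downarrow0$.
- **(A3) Participation.** $p=\Pr\{a>0\}>0$.

A small $\alpha$ permits a strong tradeoff, in which nearly all of each extra dollar of value is offset by nuisance. The model $z=c\theta v+(1-\theta)y$ of Stourm and Bax, with $0<\theta<1$, satisfies (A1) with $\alpha=1-c\theta$ when $c\theta<1$. It satisfies (A2) for every atomless $y$.

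When values have a finite essential supremum $\omega$, let $\Phi(t)=\Pr\{v\ge\omega-t\}$. Say that $F$ has a *doubling cap* if $\omega<\infty$ and, for some constant $C$,

$$\Phi(2t)\le C\,\Phi(t)\quad\text{for all }t>0. \tag{5}$$

This is the classical condition of dominated variation (Bingham, Goldie, and Teugels 1987), applied at the endpoint. It holds for all beta distributions and all distributions with finite support. It also holds for normal, lognormal, and Pareto distributions truncated above.

To see why it matters, note that an advertiser needs one piece of luck to lead under SP: a value near the cap. Under PSP it also needs a favorable shock. This thins the field of close rivals. Condition (5) ensures that thinning the field enough widens the winner's lead by any factor, which eventually outweighs compression by $\alpha$. Appendix B proves this, along with the converse.

**Theorem 2.** *Let advertisers be i.i.d. with value distribution $F$.*

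*(a) Suppose that $F$ has a doubling cap. For every admissible marketplace and every $\rho>0$, there is an $R$ such that*

$$\Pi^{PSP}_{n,k}>\rho\,\Pi^{SP}_{n,k}\quad\text{for all }k\ge1\text{ and }n\ge Rk.$$

*The constant $R$ depends only on $F,\alpha,\kappa,p$, and $\rho$.*

*(b) Suppose that $F$ has no doubling cap. Then there is a shock $y\in[0,1]$, with a density, such that the following holds for all $\alpha\in(0,1)$, $\beta>0$, and $\rho>\alpha$. The marketplace $z=(1-\alpha)v+\beta y$ is admissible, and*

$$\Pi^{PSP}_{n,k}<\rho\,\Pi^{SP}_{n,k}$$

*for some pairs $(n,k)$ with $n/k$ arbitrarily large. One can take $k=1$ if $F$ is unbounded above or has a monotone density near $\omega$.*

Taking $\rho=1$ shows that there is no intermediate case. Either competition overcomes every admissible tradeoff, or one shock distribution defeats PSP under every linear tradeoff with slope in $(0,1)$. For bounded values, the shock that we construct has an unbounded density.

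Part (a) cannot be obtained by verifying the original density condition. For example, a value density proportional to $t\sin^2(1/t)$, where $t=\omega-v$, has $\Phi(t)$ of order $t^2$, so (a) applies. Yet this density vanishes at arbitrarily high quantiles, and no density of adjusted bids can lie strictly below it.

## 5. HOW MANY ADVERTISERS ARE NEEDED

The argument for Theorem 2 treats one advertiser at a time. It therefore extends to advertisers with different value distributions and different nuisance functions (Appendix C).

**Theorem 3.** *Let advertisers be independent, with values in $[0,1]$. Suppose that, for positive constants $\gamma,\ell,L$ and every $i$,*

$$\ell t^\gamma\le\Pr\{v_i\ge1-t\}\le Lt^\gamma\quad(0<t\le1).$$

*Suppose that each advertiser satisfies (A1) with the same $\alpha$ and has $\kappa(s)\le s/\beta$ for the same $\beta>0$. Suppose also that $\sum_i\Pr\{a_i>0\}\ge k$. Then*

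$$\Pi^{PSP}_{n,k}\ge c_1\lambda\,\Pi^{SP}_{n,k},\qquad\text{where }\lambda=\left[(\alpha^\gamma\beta)^\gamma\,\frac nk\right]^{\frac1{\gamma(\gamma+1)}}$$

*and $c_1>0$ depends only on $\gamma,\ell,L$.*

*For $\gamma\ge1$ and all $\alpha,\beta>0$, there is such a marketplace with $\ell=L=1$ in which $\Pi^{PSP}_{n,k}\le c_2(\lambda+\alpha+\beta)\,\Pi^{SP}_{n,k}$ for all $n>k$. Here $c_2$ depends only on $\gamma$.*

Subject to the participation condition, a constant times $(\alpha^\gamma\beta)^{-\gamma}$ advertisers per slot therefore suffice. This order cannot be improved when $\gamma\ge1$ and $\alpha,\beta$ are small. By averaging, the first bound also covers correlated advertisers who meet the hypotheses, with fixed constants, conditional on a common shock.

For i.i.d. advertisers with log-concave distributions, we can find the worst case exactly (Appendix D).

**Theorem 4.** *Let $v$ and $y$ be independent with log-concave densities. Suppose that (A1) holds and that, for some $\beta>0$,*

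$$\zeta(v,y')-\zeta(v,y)\ge\beta(y'-y)\quad\text{whenever }y'\ge y. \tag{6}$$

*Consider the linear marketplace with adjusted bids $a^0=\alpha v-\beta y+\eta$, where the constant $\eta$ satisfies $\Pr\{a^0>0\}\le\Pr\{a>0\}$. For every $n>k$, total advertiser profit under PSP is stochastically at least as large in the original marketplace as in the linear one.*

SP profit is the same in the two marketplaces. So any threshold that works for the linear marketplace works for the whole class. When $\zeta$ is additively separable, the underlying dispersion comparison follows from Lewis and Thompson (1981). To allow interaction between value and shock, we use a coupling based on Efron (1965).

The case of uniform $y$ covers every marketplace with log-concave values that satisfies (A1) and $\kappa(s)\le s/\beta$. To see this, replace $\zeta(v,\cdot)$ by the conditional quantile function of $z$. This preserves the joint distribution and (A1), and the bound on $\kappa$ gives (6).

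**5.1 Example 1: uniform values**

Let $v$ be uniform on $[0,1]$ and $k=1$, so that $\Pi^{SP}_{n,1}=1/(n+1)$. Take any admissible marketplace with $\kappa(s)\le s/\beta$. Compare it with the linear marketplace that has uniform $y$ and the same $p$.

The density of $a^0$ is a trapezoid whose sides have slope $\pm1/(\alpha\beta)$. Its height at the point with upper-tail probability $q$ is therefore at most $\sqrt{2q/(\alpha\beta)}$. By Theorem 4 and (1),

$$\frac{\Pi^{PSP}_{n,1}}{\Pi^{SP}_{n,1}}\ge n(n+1)\sqrt{\frac{\alpha\beta}2}\int_0^p\sqrt q\,(1-q)^{n-1}dq=\sqrt{\frac{\pi\alpha\beta}8}\,\frac{\Gamma(n+2)}{\Gamma(n+3/2)}\,(1-\epsilon_n), \tag{7}$$

where

$$\epsilon_n=\Pr\{\mathrm{Beta}(3/2,n)>p\}\le\Pr\{\mathrm{Beta}(2,n)>p\}=(1+np)(1-p)^n.$$

By log-convexity of $\Gamma$, the gamma ratio lies between $\sqrt{n+1}$ and $\sqrt{n+3/2}$. Hence PSP benefits advertisers whenever

$$(n+1)\left[1-(1+np)(1-p)^n\right]^2>\frac8{\pi\alpha\beta}.$$

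The constant $8/\pi$ is best possible. In the uniform example of Stourm and Bax with $c=1$, we have $\alpha=\beta=1-\theta$ and $p=1/2$, and (7) is an equality. PSP then harms advertisers whenever $n+3/2\le8/(\pi\alpha\beta)$. At $\theta=0.9$, it benefits them exactly when $n\ge254$. The approximation in their Section 4.1 gives 199.

**5.2 Example 2: normal values**

Let $v$ and $y$ be normal, and let $\sigma_a^2=\alpha^2\sigma_v^2+\beta^2\sigma_y^2$. In the linear marketplace, $W_G(q)=(\sigma_a/\sigma_v)W_F(q)$ for small $q$. So Theorem 1 applies when $\sigma_a>\sigma_v$, which is the condition found by Stourm and Bax. By Theorem 4, this condition remains sufficient for every nonlinear nuisance function that satisfies (A1) and (6), given enough advertisers per slot.

## 6. VIEWER EXPERIENCE AND PLATFORM PROFIT

The argument of Stourm and Bax for viewers extends directly. When both auctions fill all slots, the PSP winners have at least the total adjusted bid of the SP winners and at most their total value. So they cause no more total nuisance.

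The platform, whose profit is revenue minus nuisance cost, gains along with the advertisers.

**Corollary.** *Under the hypotheses of Theorem 2(a), suppose that $E|\zeta(v,y)|<\infty$ for each fixed $v$. Then there is an $R$ such that PSP strictly raises both expected advertiser profit and expected platform profit whenever $n\ge Rk$.*

*Proof.* Theorem 2 covers the advertisers. Let $\mu(v)=E\{a\mid v\}$, and let $\mu^*$ and $a^*$ be the essential suprema of $\mu(v)$ and $a$. By (A1), $\mu^*\le\mu(\omega)<\infty$. If $a^*<\infty$, choose $s>0$ with $\kappa(s)\le1/2$, which gives $\mu^*\le a^*-s/2$. Since $a^*>0$, in either case we can fix $x$ with $(\mu^*)^+<x<a^*$.

Under SP, winners pay at most their values and are chosen without reference to their shocks. So the platform expects at most $k(\mu^*)^+$. Under PSP it earns $ka_{(k+1)}^+$. When $n\bar G(x)\ge2k$, Chebyshev's inequality gives $\Pr\{a_{(k+1)}\le x\}\le4/(n\bar G(x))$. So the platform expects more than $k(\mu^*)^+$ once $n/k$ is large. $\square$

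## 7. CONCLUSION

In admissible marketplaces, whether competition is guaranteed to compensate advertisers for a nuisance charge depends only on the distribution of values. With a doubling cap it is, and no comparison of tails is needed. Without one, the platform must learn more about nuisance before making that promise. Theorem 1 identifies the quantity to examine.

Two questions remain. The first is the single-slot classification for bounded values that have neither a doubling cap nor a monotone density near the top, since our counterexamples for these may use many slots. The second is how the thresholds change when advertisers decide whether to enter, so that the charge itself affects $n$.

## APPENDIX A: Proof of Theorem 1

**Part (a).** Suitable $q_1,q_2$ exist because $D$ is right-continuous. By (3), the profit difference has the sign of $\int_0^1Dw$, where $w(q)=q^{k-1}(1-q)^{n-k-1}$. Let $m=n-2-(k-1)/q_1$, which is positive by (4). For $q\ge q_1$,

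$$-(\log w)'(q)=\frac{n-2-(k-1)/q}{1-q}\ge m.$$

Since $D$ can be negative only on $[b,1]$,

$$\int_0^1Dw\ge I_+w(q_2)-I_-w(b)\ge w(q_2)\left[I_+-I_-e^{-m(b-q_2)}\right].$$

The last expression is positive by (4).

**Part (b).** Let $q\in(0,1/R)$ be a continuity point of $D$. Take $n=\lceil k/q\rceil$ and let $k\to\infty$. Eventually $n\ge Rk+K$, so $E\{D(B)\}\ge0$. Since $B\to q$ in probability and $D$ is bounded, $D(q)\ge0$. The function $D$ is right-continuous and has at most countably many discontinuities. So the inequality holds throughout $(0,1/R)$.

**Part (c).** For $n\ge j+2$, integrating by parts $j$ times gives

$$\int_0^1D(q)(1-q)^{n-2}dq=\frac{(n-2)!}{(n-2-j)!}\int_0^1D_j(q)(1-q)^{n-2-j}dq.$$

Apply the estimate from (a) to $D_j$, with $k=1$ and with $n-j$ in place of $n$. $\square$

## APPENDIX B: Proof of Theorem 2

The key step limits how fast adjusted bids accumulate as a threshold is lowered.

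**Lemma 1.** *Under (A1) and (5), for all $x$ and all $s>0$,*

$$\bar G(x-s)\le C\,\bar G(x)+\kappa(s)\,\Phi(2s/\alpha). \tag{8}$$

*Proof.* Let $h=s/\alpha$ and $A(v,y)=v-\zeta(v,y)$. Fix $y$. By (A1), the set $J_y=\{u\le\omega:A(u,y)>x-s\}$ is empty or an interval with right endpoint $\omega$.

Suppose first that $J_y$ contains a point $u\le\omega-2h$. Then $A(v,y)>x$ for all $v\ge u+h$. Also, $\omega-u\le2(\omega-u-h)$. So

$$\Pr\{v\ge u\}=\Phi(\omega-u)\le C\,\Phi(\omega-u-h)\le C\Pr\{a>x\mid y\}.$$

Taking the supremum over such $u$ gives $\Pr\{a>x-s\mid y\}\le C\Pr\{a>x\mid y\}$.

If $J_y$ contains no such point, then $a>x-s$ forces $v>\omega-2h$. Since $C\ge1$, in both cases

$$\Pr\{a>x-s\mid y\}\le C\Pr\{a>x\mid y\}+\Pr\{v\ge\omega-2h,\ x-s<a\le x\mid y\}.$$

Average over $y$. Conditioning on $v$ shows that the average of the last term is at most $\kappa(s)\Phi(2h)$. $\square$

**Part (a).** By (A2), $\bar G$ is continuous. For $0<q<p$, choose $x$ with $\bar G(x)=q/(2C)$. Suppose that $\kappa(s)\Phi(2s/\alpha)\le q/2$. Then (8) gives $\bar G(x-s)\le q<\bar G(0)$. So $[x-s,x]$ lies in $(0,\infty)$, and $q/(2C)\le\bar G\le q$ on that interval. By (2),

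$$\kappa(s)\,\Phi(2s/\alpha)\le\frac q2\quad\Longrightarrow\quad W_G(q)\ge\frac{qs}{2C}. \tag{9}$$

Next, let $t_q=\inf\{t\ge0:\Phi(t)>q\}$. Since $\Phi(t)>0$ for all $t>0$, we have $t_q\to0$ as $q\to0$. The function $\bar F$ exceeds $q$ below $\omega-t_q$ and vanishes above $\omega$. Hence $W_F(q)\le qt_q$.

Let $K=4C\rho$, and fix an integer $j\ge0$ with $2^j\ge4K/\alpha$. Choose $b\in(0,p)$ so small that $\kappa(Kt_q)\le1/(2C^j)$ for all $q<b$. If $t_q>0$, then $\Phi(t_q/2)\le q$, and (5) gives $\Phi(2Kt_q/\alpha)\le C^jq$. So (9) applies with $s=Kt_q$:

$$W_G(q)\ge2\rho\,qt_q\ge2\rho\,W_F(q)\qquad(0<q<b).$$

This also holds if $t_q=0$, since then $W_F(q)=0$. Thus $W_G-\rho W_F\ge W_G/2$ on $(0,b)$.

Finally, take $q_1=b/4$ and $q_2=b/2$, and choose $s_0>0$ with $\kappa(s_0)\le q_1/2$. By (9), $W_G\ge q_1s_0/(2C)$ on $[q_1,q_2]$. Apply Theorem 1(a) to the distributions of $\rho v$ and $a$, for which $D=W_G-\rho W_F$. We have $I_+\ge q_1^2s_0/(4C)$ and $I_-\le\rho E\{v^+\}$. So (4) holds for all $n\ge Rk$, with $R$ depending only on the stated quantities.

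**Part (b).** For either auction, let $V_{n,k}$ be the expected sum of the positive parts of the top $k$ bids, using adjusted bids for PSP. Removing an advertiser lowers that sum by exactly the advertiser's profit. By symmetry,

$$\Pi_{n,k}=n\,(V_{n,k}-V_{n-1,k}). \tag{10}$$

The marketplaces below have $a=\alpha v-\beta y$ with atomless $y$, so (A1) and (A2) hold.

*Unbounded values.* Let $y$ be uniform on $[0,1]$. Then (A3) holds. Also, $V^{PSP}_{n,1}\le\alpha V^{SP}_{n,1}$, and $V^{SP}_{n,1}\to\infty$. If $\Pi^{PSP}_{n,1}\ge\rho\Pi^{SP}_{n,1}$ for all large $n$, then (10) gives $V^{PSP}_{n,1}\ge\rho V^{SP}_{n,1}-O(1)$. This contradicts $\rho>\alpha$.

*Bounded values.* For each integer $j\ge1$, there are arbitrarily small $t>0$ with $\Phi((1+1/j)t)\ge j^4\Phi(t)$. Otherwise, $j$ iterations of the reverse inequality would give (5) for small $t$, since $(1+1/j)^j\ge2$. Then (5) would hold for all $t$ with a larger constant.

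So we can choose a strictly decreasing sequence $t_j\to0$, with $t_1<\min(1,\omega/2)$, such that

$$\Phi(u_j)\ge j^4\Phi(t_j),\qquad\text{where }u_j=(1+1/j)t_j.$$

Let the cdf of $y$ interpolate linearly between the points $(t_j/j,\,1/j)$. Then $y\in[0,1]$ has a density and essential infimum zero. The essential supremum of $a$ is $\alpha\omega>0$, so (A3) holds.

Define the shortfalls $M^{SP}_{n,k}=k\omega-V^{SP}_{n,k}$ and $M^{PSP}_{n,k}=k\alpha\omega-V^{PSP}_{n,k}$. Both tend to zero as $n\to\infty$ with $k$ fixed. By (10),

$$M_{n,k}=\sum_{m>n}\frac{\Pi_{m,k}}m. \tag{11}$$

Let $m_j=\lceil j^2/\Phi(u_j)\rceil\ge j^2$ and $n=km_j$. The expected number of values at least $\omega-t_j$ is $n\Phi(t_j)\le2k/j^2$. Every other $v_i^+$ falls short of $\omega$ by at least $t_j$. Therefore

$$M^{SP}_{n,k}\ge kt_j(1-2/j^2). \tag{12}$$

Under PSP, an advertiser has both $v\ge\omega-u$ and $y\le t_j/j$ with probability $\Phi(u)/j$. If at least $k$ advertisers do, then $\alpha\omega-a_{(k)}^+\le\alpha u+\beta t_j/j$. This shortfall never exceeds $\alpha\omega$, so integrating its tail gives

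$$M^{PSP}_{n,k}\le k\left[\alpha u_j+\frac{\beta t_j}j+\alpha Z_{j,k}\right], \tag{13}$$

where

$$Z_{j,k}=\int_{u_j}^\omega\Pr\{\mathrm{Bin}(km_j,\Phi(u)/j)<k\}\,du.$$

For $j\ge2$, each binomial variable here has mean at least $jk\ge2k$. By Chebyshev's inequality, $Z_{j,k}\to0$ as $k\to\infty$. Choose $k_j$ with $Z_{j,k_j}\le t_j/j$. Then (12) and (13) give

$$\limsup_{j\to\infty}\frac{M^{PSP}_{k_jm_j,\,k_j}}{M^{SP}_{k_jm_j,\,k_j}}\le\alpha<\rho. \tag{14}$$

By (11), for each large $j$ there is an $m>k_jm_j$ with $\Pi^{PSP}_{m,k_j}<\rho\Pi^{SP}_{m,k_j}$. Since $m_j\to\infty$, this proves the claim.

*One slot.* Suppose in addition that $F$ has a monotone density near $\omega$. An atom at $\omega$ would imply (5), so $\Phi(0)=0$. On some interval $[0,\delta]$ with $\delta\le\omega$, the function $\Phi$ is concave or convex. Concavity would imply (5), so it is convex.

Thus $\Phi(u)/u$ is nondecreasing on $(0,\delta]$. Once $u_j\le\delta$, this and the monotonicity of $\Phi$ give

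$$\Phi(u)\ge\frac\delta\omega\cdot\frac u{u_j}\,\Phi(u_j)\qquad(u_j\le u\le\omega).$$

Consequently,

$$Z_{j,1}\le\int_0^\infty\exp\left(-\frac{j\delta u}{\omega u_j}\right)du=\frac{\omega u_j}{\delta j}=o(t_j).$$

So (14) holds with every $k_j=1$. $\square$

## APPENDIX C: Proof of Theorem 3

**Lower bound for PSP.** Let $\Lambda(x)=\sum_i\Pr\{a_i>x\}$. By Markov's inequality, the integrand in (1) is at least

$$\Lambda(x)\left(1-\Lambda(x)/k\right). \tag{15}$$

Taking $t=1$ in the hypothesis shows that $L\ge1$, so the upper bound $Lt^\gamma$ holds for all $t>0$. Each advertiser therefore satisfies (5) with $C=2^\gamma L/\ell$. Summing (8) over advertisers gives

$$\Lambda(x-s)\le C\Lambda(x)+\frac{2^\gamma Ln\,s^{\gamma+1}}{\alpha^\gamma\beta}.$$

The function $\Lambda$ is continuous, and $\Lambda(0)\ge k$. Choose $x$ with $\Lambda(x)=k/(4C)$, and choose $s$ to make the last term equal to $k/4$. Then $\Lambda(x-s)\le k/2$, so $x-s>0$. On $[x-s,x]$, expression (15) is at least $k/(8C)$. Hence

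$$\Pi^{PSP}_{n,k}\ge\frac k{8C}\left(\frac{\alpha^\gamma\beta k}{2^{\gamma+2}Ln}\right)^{1/(\gamma+1)}. \tag{16}$$

**Upper bound for SP.** Let $U$ be the $(k+1)$st smallest of $n$ independent uniform variables. For a positive integer $r$, $E\{U^r\}=\prod_{i=1}^r\frac{k+i}{n+i}$. With Jensen's inequality, this gives

$$E\{U^r\}\le\left[(r+2)k/n\right]^r\quad\text{for all real }r>0. \tag{17}$$

The $q$-quantile of $1-v_i$ is at most $(q/\ell)^{1/\gamma}$. Generating these variables from independent uniforms gives

$$\Pi^{SP}_{n,k}\le kE\{1-v_{(k+1)}\}\le kE\{(U/\ell)^{1/\gamma}\}\le k\left[\frac{(2+1/\gamma)k}{\ell n}\right]^{1/\gamma}.$$

Together with (16), this proves the first claim.

**The matching example.** Let $\Phi(t)=t^\gamma$ on $[0,1]$, and let $a=\alpha v+\beta(1-y)$ with $y$ uniform on $[0,1]$. All hypotheses hold, and adjusted bids are positive almost surely. Their shortfall from $\alpha+\beta$ is $\Delta=\alpha(1-v)+\beta y$. By independence,

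$$\Pr\{\Delta\le2s\}\ge\min\{1,(s/\alpha)^\gamma\}\min\{1,s/\beta\}=\min\left\{1,\left(\frac s\alpha\right)^\gamma,\frac s\beta,\frac{s^{\gamma+1}}{\alpha^\gamma\beta}\right\}.$$

So the $q$-quantile of $\Delta$ is at most

$$Q(q)=2\left[(\alpha^\gamma\beta q)^{1/(\gamma+1)}+\alpha q^{1/\gamma}+\beta q\right].$$

It follows that $\Pi^{PSP}_{n,k}\le kE\{Q(U)\}$. By (17) and $\gamma\ge1$, this is at most $(\lambda+\alpha+\beta)\,k(k/n)^{1/\gamma}$ times a constant that depends only on $\gamma$.

For SP, apply (15) to values, on the interval where $k/4\le n(1-x)^\gamma\le k/2$. This gives

$$\Pi^{SP}_{n,k}\ge\frac k8\left(2^{-1/\gamma}-4^{-1/\gamma}\right)(k/n)^{1/\gamma}.$$

Dividing proves the second claim. $\square$

## APPENDIX D: Proof of Theorem 4

Let $X=\alpha v$, $Y=-\beta y$, and $S=X+Y$. By (A1) and (6), $a=S+\phi(X,Y)$, where $\phi$ is nondecreasing in each argument. Convolution preserves log-concavity (see Saumard and Wellner 2014). So $S$ has a continuous log-concave density $h$, positive exactly on an open interval $J$. Let $\bar H$ be its survival function, and define $\sigma(q)$ by $\bar H(\sigma(q))=q$.

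**A monotone coupling.** Given $S=s\in J$, the density of $X$ is proportional to $f_X(x)f_Y(s-x)$. Log-concavity of $f_Y$ gives this family a monotone likelihood ratio. So its $\xi$-quantile $Q_\xi(s)$ is nondecreasing in $s$. By symmetry, so is $s-Q_\xi(s)$, which is the conditional $(1-\xi)$-quantile of $Y$. This is the monotonicity behind the two-variable theorem of Efron (1965).

Let $\xi$ be uniform and independent of $S$. Then $(Q_\xi(S),S-Q_\xi(S))$ has the distribution of $(X,Y)$. Hence $a$ has the distribution of $\psi_\xi(S)$, where

$$\psi_\xi(s)=s+\phi\big(Q_\xi(s),\,s-Q_\xi(s)\big).$$

The function $\psi_\xi(s)-s$ is nondecreasing. In particular, $\psi_\xi$ is strictly increasing, so $G$ is continuous.

**Comparing tails.** For $d>0$, let $T_d(q)=\bar H(\sigma(q)-d)$, extended continuously to $[0,1]$. Its derivative is $h(\sigma(q)-d)/h(\sigma(q))$, which is nonincreasing in $q$ by log-concavity. So $T_d$ is concave.

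Fix $\xi$ and $x$. Let $\tau=\inf\{s\in J:\psi_\xi(s)>x\}$, with $\tau=\sup J$ if the set is empty. If $s\in J$ and $s<\tau-d$, then $s+d\in J$ and $\psi_\xi(s)\le\psi_\xi(s+d)-d\le x-d$. Therefore

$$\Pr\{\psi_\xi(S)>x-d\}\le\bar H(\tau-d)=T_d\big(\Pr\{\psi_\xi(S)>x\}\big).$$

Averaging over $\xi$ and applying Jensen's inequality gives

$$\bar G(x-d)\le T_d(\bar G(x)). \tag{18}$$

Let $x(q)=G^{-1}(1-q)$. For $0<q<q'<1$, apply (18) at $x(q)$ with $d=x(q)-x(q')$. This gives $q'\le\bar H(\sigma(q)-d)$, so $d\ge\sigma(q)-\sigma(q')$. With $x^0(q)=\sigma(q)+\eta$, we conclude that $x-x^0$ is nonincreasing.

**Excluding negative bids.** Let $p_0=\Pr\{a^0>0\}\le\Pr\{a>0\}$. On $(0,p_0)$, both $x$ and $x^0$ are positive, so $x^+-(x^0)^+=x-x^0$. On $[p_0,1)$, this difference equals $x^+$. It is nonincreasing on each piece. It cannot jump upward at $p_0$, because $x^+$ is nonincreasing and $x^0$ is continuous. Hence

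$$x(q)^+-x(q')^+\ge x^0(q)^+-x^0(q')^+\quad\text{for all }q<q'.$$

Now draw independent uniform variables $q_1,\dots,q_n$. Use $x(q_i)$ and $x^0(q_i)$ as the adjusted bids in the two marketplaces. The rankings agree, and each of the $k$ terms of total advertiser profit in Table 1 is at least as large in the original marketplace. $\square$
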